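\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathtt{OPT}_f}

\title{Fair Diversity Maximization in Sliding Windows:\\ The Optimal Ratio for a Fixed Number of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair diversity maximization asks for $k_i$ elements from each of $m\ge2$ groups, $k$ in total, whose minimum pairwise distance is as large as possible. We study it on the last $w$ elements of a stream in a general metric space, where an algorithm can measure and return only the elements it has stored and knows bounds on the distances. We prove that, for every fixed $m\ge 2$, the best approximation ratio in memory independent of $w$ is $\frac15$. A deterministic polynomial-time algorithm achieves $\frac{1-\varepsilon}{5}$ with $O(k^2)$ elements per distance scale, the hidden constant being triply exponential in $m$. Conversely, any randomized algorithm with a ratio above $\frac15$ stores $\Omega(\sqrt{w-k})$ elements. When $m$ is part of the input, we achieve $\frac{1-\varepsilon}{7}$ in memory polynomial in $m$ and $k$, using exponential time. We also prove that polynomial memory cannot give a ratio above $\frac16$, whatever the running time. Sliding windows are therefore strictly harder than insertion-only streams in polynomial memory.
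\end{abstract}

\begin{IEEEkeywords}
algorithmic fairness, max-min dispersion, sliding window, space lower bound
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

A summary of a large dataset should avoid near-duplicates, and it should represent each demographic group. \emph{Fair diversity maximization} (FDM)~\cite{MMM21} combines the two goals. The data are points of a metric space, divided into $m$ groups. The summary must take a prescribed number of points from every group, and its quality is the distance between its two closest points.

Wang, Fabbri, and Mathioudakis~\cite{WFM22} gave one-pass algorithms for FDM, with ratio $\frac{1-\varepsilon}{4}$ for two groups and $\frac{1-\varepsilon}{3m+2}$ in general. They left open the \emph{sliding-window} model, in which only the $w$ most recent elements may be selected. This is the natural model when a summary has to stay current. With Li~\cite{WFML23}, they later obtained a constant ratio in this model for $m=2$ and a ratio of order $1/m$ in general. To our knowledge, the optimal ratio was not known for any $m\ge2$.

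The difficulty is that a streaming algorithm discards an element because a similar \emph{older} element is stored. In a sliding window the older element expires first. It must be replaced by a newer one, and errors accumulate if replacements are replaced in turn. Under fairness constraints, replacements chosen for different groups must also stay apart from one another.

\vspace{1mm}
\noindent\textbf{Our Contributions:}
Let $k$ be the solution size and $\Delta$ the ratio between known upper and lower bounds on the distances. All results concern exact quotas and the model of Section~\ref{sec:def}, in which only stored elements can be measured or returned.
\begin{itemize}[leftmargin=*]
\item For every fixed $m\ge2$, the deterministic algorithm \textsf{WFDM1} achieves ratio $\frac{1-\varepsilon}{5}$ in polynomial time with $O(\frac{k^2\log\Delta}{\varepsilon})$ stored elements (Theorems~\ref{thm:one} and~\ref{thm:onec}). The hidden constant is triply exponential in $m$.
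\item This ratio is optimal. For all $m\ge2$ and all positive quotas, a randomized algorithm with a ratio above $\frac15$ must store $\Omega(\sqrt{w-k})$ elements (Theorem~\ref{thm:five}).
\item For arbitrary $m$, the deterministic algorithm \textsf{WFDM2} achieves ratio $\frac{1-\varepsilon}{7}$ with $O(\frac{m^4k^6\log\Delta}{\varepsilon})$ stored elements (Theorem~\ref{thm:two}). Its running time is exponential.
\item A superpolynomial dependence on $m$ in \textsf{WFDM1} is unavoidable. For infinitely many $m=k$ and all long enough windows, a ratio above $\frac16$ requires $m^{\Omega(\log m/\log\log m)}$ stored elements (Theorem~\ref{thm:six}). In insertion-only streams, polynomial memory suffices for $\frac{1-\varepsilon}{5}$.
\end{itemize}
For polynomial memory and unbounded $m$, we do not close the gap between $\frac17$ and $\frac16$.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:def} fixes the model. Sections~\ref{sec:alg} and~\ref{sec:lb} contain the algorithms and the lower bounds, and Section~\ref{sec:end} concludes.

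\section{Related Work}
\label{sec:related}

Moumoulidou et al.~\cite{MMM21} introduced FDM and gave offline ratios of $\frac1{3m-1}$ in polynomial time and $\frac15$ in time exponential in $k$. Addanki et al.~\cite{AMMM22} improved the former to $\frac1{m+1}$ and also considered insertion-only streams. Recently, Mahabadi et al.~\cite{MNS26} obtained $\frac16$ in time fixed-parameter in $m$. Ansari et al.~\cite{AABMZ26} obtained $\frac14$ in polynomial time for constant $m$, and $\frac12$ for $m=2$. Mestre et al.~\cite{MTW26} obtained $\frac14$ in time fixed-parameter in $k$. These three papers treat the offline problem.

In sliding windows, Borassi et al.~\cite{BELVZ19} gave a $\frac{1-\varepsilon}{5}$-approximation for diversity maximization without fairness constraints. Cohen-Addad et al.~\cite{CSS16} showed that $\frac13$ is the optimal ratio for the diameter, which is the case $m=1$, $k=2$. Epasto et al.~\cite{EMMZ22} treated diversity in Euclidean space, and Ceccarello et al.~\cite{CPPV25} treated fair center clustering. The work closest to ours is~\cite{WFML23}, described above.

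Several of our tools have known origins. Keeping runs started at different times and pruning them is the smooth-histogram idea~\cite{BO07}. Keeping the newest element near an older one, and hiding a distant element among indistinguishable ones, both come from~\cite{CSS16}. The existence part of Lemma~\ref{lm:select} follows from the Aharoni--Haxell theorem~\cite{AH00}; we give a direct proof because we need an efficient algorithm. Classifying an element by the kinds of elements it blocks also appears in~\cite{MNS26}. Lemma~\ref{lm:cover} is a form of online set cover~\cite{AAABN09}, proved by halving~\cite{L88}.

\section{Preliminaries}
\label{sec:def}

\subsection{Fair Diversity Maximization in Sliding Windows}

The stream $X=x_1,x_2,\dots$ consists of points of a metric space with distance $d$. Element $x_n$ arrives at time $n$ and has a group $c(x_n)\in[m]$. For $J\subseteq[m]$, let $X_J[t,t']$ be the set of elements with group in $J$ and arrival time in $[t,t']$. Let $div(S)$ be the minimum distance between distinct elements of $S$. We call $S$ \emph{$\rho$-separated} if all these distances are at least $\rho$. We put $d(x,S)=\min_{y\in S}d(x,y)$, with $d(x,\emptyset)=\infty$. For a vector $p$ we write $p(J)=\sum_{i\in J}p_i$.

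\begin{definition}[Sliding-Window FDM]
Fix $m\ge2$, positive quotas $k_1,\dots,k_m$ with sum $k$, and a window length $w$. A set is \emph{fair} if it has exactly $k_i$ elements of each group $i$. At time $n$ the \emph{window} consists of the elements that arrived in $[t,n]$, where $t=\max(1,n-w+1)$. Whenever the window has a fair subset, the task is to return one of maximum diversity. This maximum is denoted by $\OPT$.
\end{definition}

When an element arrives, an algorithm learns its group and its distances to the currently stored elements. A discarded element cannot be recovered, and a solution must consist of stored elements. We count the stored elements. Our algorithms need only polynomially more auxiliary words, while our lower bounds allow unlimited auxiliary memory and time.

As in~\cite{WFM22}, distances between distinct elements lie in a known range $[d_{min},d_{max}]$, and $\Delta=d_{max}/d_{min}\ge2$. We run one copy of an algorithm for each of the $O(\frac{\log\Delta}{\varepsilon})$ guesses $\mu=d_{min}(1-\varepsilon)^{-j}$ in this range, and return the best fair set found. Some guess satisfies $(1-\varepsilon)\OPT\le\mu\le\OPT$. For ratio $\frac{1-\varepsilon}{C}$ it therefore suffices to put $r=\mu/C$ and to find an $r$-separated fair subset of the window whenever $\OPT\ge Cr$.

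\subsection{Greedy Nets}

Our building block is the threshold rule used in~\cite{BELVZ19,WFM22}. A \emph{net} $A$ starts empty and accepts an offered element $x$ if $|A|<k$ and $d(x,A)\ge2r$. A net is $2r$-separated, and every element offered while $|A|<k$ ends up at distance less than $2r$ from $A$. We often use the following consequence of the triangle inequality:
\begin{itemize}
\item[($*$)] Any point is at distance less than $r$ from at most one element of a $2r$-separated set.
\end{itemize}
Call a set $R$ \emph{rich} if, for any $k-1$ or fewer points, some element of $R$ is at distance at least $r$ from all of them. By ($*$), a net of size $k$ is rich.

Without expiration, one net per group already contains an $r$-separated fair set when $\OPT\ge5r$. Indeed, move the optimal elements of each group with a non-full net by less than $2r$ into that net, and then fill the other groups greedily. This is the argument of~\cite{MMM21}. It gives ratio $\frac{1-\varepsilon}{5}$ with $O(\frac{mk\log\Delta}{\varepsilon})$ elements in insertion-only streams.

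\section{Algorithms}
\label{sec:alg}

\subsection{Sliding-Window Algorithm for Fixed $m$}

Algorithm~\ref{alg:one} describes \textsf{WFDM1} for one guess. Throughout, $J$ ranges over nonempty sets.

The algorithm partitions the time line $[1,n]$ into intervals. For each interval $I=[\tau,\sigma]$ and each $J\subseteq[m]$, it keeps the net $A_{I,J}$ of $X_J[\tau,n]$. This net may contain expired elements if the window starts inside $I$. So $I$ also has a \emph{checkpoint} $\kappa_I\ge\sigma$ and, for each $J$, a $2r$-separated \emph{reserve} $S_{I,J}\subseteq X_J[\sigma,\kappa_I]$ of at most $k$ elements. We say that $S$ \emph{serves} $A$ if $|S|=k$, or if some injection $A\to S$ moves every element by less than $2r$. Two intervals are merged when newer elements serve all the nets of the older one.

An element $x$ arriving after $\kappa_I$ has the \emph{type}
\[
\theta_I(x)=\big(c(x),\ \{J: d(x,S_{I,J})<r\}\big).
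\]
There are $M=m2^{2^m-1}$ types. For every nonempty set $\Theta$ of types, the algorithm keeps the net $N_{I,\Theta}$ of the elements after $\kappa_I$ whose type lies in $\Theta$. Post-processing uses the procedure \textsf{Select} of Lemma~\ref{lm:select}, which reports failure if its hypothesis does not hold.

\begin{algorithm}[t]
\caption{\textsf{WFDM1} for one guess $\mu=5r$}\label{alg:one}
\tcc{Stream processing of $x_n$}
\ForEach{interval $I$}{
 Offer $x_n$ to all $A_{I,J}$ with $c(x_n)\in J$ and all $N_{I,\Theta}$ with $\theta_I(x_n)\in\Theta$\;}
Create $I=[n,n]$ with $\kappa_I=n$, $A_{I,J}=S_{I,J}=X_J[n,n]$, and $N_{I,\Theta}=\emptyset$\;
\If{there are $2^{m+1}k$ intervals}{
 Split them into consecutive pairs $(I,I')$, with $I$ older, and set $S_J\gets\emptyset$ for all $J$\;
 \ForEach{pair $(I,I')$, newest first}{
  \eIf{$S_J$ serves $A_{I,J}$ for all $J$}{
   Extend $I$ over $I'$ and delete $I'$\;
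   $\kappa_I\gets n$, $S_{I,J}\gets S_J$, $N_{I,\Theta}\gets\emptyset$ for all $J,\Theta$\;
  }{
   For a failing $J$, find $A'\subseteq A_{I,J}$ larger than $S'=\{s\in S_J:d(s,A')<2r\}$\label{ln:hall}\;
   $S_J\gets(S_J\setminus S')\cup A'$, cut to at most $k$ elements\;
  }}}
\tcc{Post-processing for the window $[t,n]$}
Let $I$ be the interval containing $t$\;
\ForEach{$q\in\mathbb Z_{\ge0}^M$ with $p_i:=k_i-\sum_{\theta\text{ of group }i}q_\theta\ge0$ for all $i$}{
 $T^+\gets\textsf{Select}((N_{I,\Theta})_\Theta,q)$\;
 $S'_J\gets\{s\in S_{I,J}:d(s,T^+)\ge r\}$ for all $J$\;
 $T^-\gets\textsf{Select}((S'_J)_J,p)$\;
 \lIf{both calls succeed}{\Return{$T^+\cup T^-$}}}
\end{algorithm}

\vspace{1mm}
\noindent\textbf{Approximation Ratio:}
We first show that few intervals are needed and that errors do not accumulate over merges (Lemma~\ref{lm:reserve}). We then show how to meet exact quotas using separated sets of the right total sizes (Lemma~\ref{lm:select}).

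\begin{lemma}\label{lm:reserve}
There are never more than $2^{m+1}k$ intervals. For every interval $I=[\tau,\sigma]$ and every $J$, the reserve $S_{I,J}$ is a $2r$-separated subset of $X_J[\sigma,\kappa_I]$. Moreover, either $|S_{I,J}|=k$, or there is a map $\pi:X_J[\tau,\kappa_I]\to S_{I,J}$ such that $d(x,\pi(x))<4r$ for all $x$, and $\pi(x)=\pi(x')$ implies $d(x,x')<4r$.
\end{lemma}
\begin{proof}
If $S_J$ does not serve $A_{I,J}$, then $|S_J|<k$, and Hall's theorem gives the set $A'$ of Line~\ref{ln:hall}. The updated $S_J$ is $2r$-separated and strictly larger. This can happen at most $(2^m-1)k$ times in a sweep, so at least one of the $2^mk$ pairs is merged. When $(I,I')$ is merged, the sets $S_J$ consist of elements from the nets of newer pairs, and these arrived after $I'$.

By construction, $S_{I,J}$ serves the net $A$ that $A_{I,J}$ equalled at time $\kappa_I$. If $|S_{I,J}|<k$, there is an injection $\varphi:A\to S_{I,J}$ moving elements by less than $2r$, so $|A|<k$. Every $x\in X_J[\tau,\kappa_I]$ thus has some $a(x)\in A$ at distance less than $2r$. Take $\pi(x)=\varphi(a(x))$.
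\end{proof}

\begin{lemma}\label{lm:select}
Let elements carry labels in $[M]$, and let $p_1,\dots,p_M\ge0$ be integers with sum at most $k$. Suppose that for every nonempty $J\subseteq[M]$ we are given a $2r$-separated set $S_J$ of at least $p(J)$ elements with labels in $J$. Then $\bigcup_JS_J$ contains an $r$-separated set with exactly $p_i$ elements of each label $i$. For fixed $M$, it can be found in $k^{O(M)}$ time.
\end{lemma}
\begin{proof}
Cut each $S_J$ to size $p(J)$ and number its elements from $1$. Treat occurrences of an element in different sets as distinct elements at distance $0$.

\emph{Candidate solutions.} Given a nonnegative vector $\alpha=(\alpha_J)$, call $J$ \emph{active} if $\alpha_J>0$. Call $\alpha$ \emph{nested} if the active sets form a chain. By induction on $|J|$, define the score $u(s)$ of the $j$-th element $s$ of $S_J$ as the minimum of $\alpha_J-j$ and of all the numbers
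\[
-u(y)-4^{-|J|}\quad\text{with } y\in S_{J'},\ J'\subsetneq J,\ d(s,y)<r .
\]
Let $T(\alpha)=\{s:u(s)>0\}$. Elements of inactive sets have score at most $-1$. If $\alpha$ is nested, two elements of active sets at distance less than $r$ lie in distinct comparable sets, so their scores have a negative sum. Hence $T(\alpha)$ is $r$-separated.

\emph{Claim.} If $\alpha$ is nested and $\alpha_J\ge k+1$, then $T(\alpha)$ has at least $p(J)-|J|+1$ elements with labels in $J$.

For each $s\in S_J\setminus T(\alpha)$ there is some $y\in S_{J'}$, $J'\subsetneq J$, with $d(s,y)<r$ and $u(y)\ge-4^{-|J|}$. By ($*$), different $s$ give different $y$. Such a $y$ lies in $T(\alpha)$ unless $-4^{-|J|}\le u(y)\le0$, in which case we call it \emph{critical}. It suffices to show that at most $|J|-1$ elements are critical.

Start from a critical $y$ and repeatedly follow a term attaining the minimum. This gives elements $y_0,\dots,y_h=y$ of sets indexed by $J_0\subsetneq\dots\subsetneq J_h\subsetneq J$. Here $u(y_0)=\alpha_{J_0}-j_0$, where $j_0$ is the number of $y_0$, and $u(y_i)=-u(y_{i-1})-4^{-|J_i|}$ for $i\ge1$. All these scores have absolute value at most $\sum_{j\ge1}4^{-j}=\frac13$. So every $J_i$ is active, and $J_0$ determines $j_0$ and hence $y_0$. Moreover,
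\begin{equation}\label{eq:alt}
(-1)^hu(y)=u(y_0)+\sum_{i=1}^h(-1)^{i-1}4^{-|J_i|}.
\end{equation}
Consider two critical elements with the same $J_0$. Their sums in~\eqref{eq:alt} differ by at most $2\cdot4^{-|J|}$ and are multiples of $4\cdot4^{-|J|}$, so they are equal. A number has at most one finite base-$4$ expansion with digits in $\{-1,0,1\}$. The two sequences of sizes $|J_i|$ therefore agree, and so do the sets $J_i$, because $\alpha$ is nested. By ($*$), $y_{i-1}$ and $J_i$ determine $y_i$, so the two critical elements coincide. There are at most $|J|-1$ active sets $J_0\subsetneq J$, which proves the claim.

\emph{Existence.} On the simplex of vectors $\lambda\ge0$ with $\sum_i\lambda_i=M^2(k+1)$, put
\[
\alpha_J(\lambda)=\max\Big\{0,\ \min_{i\in J}\lambda_i-\max_{i\notin J}\lambda_i\Big\},
\]
where an empty maximum is $0$. The active sets form a chain of subsets of the support of $\lambda$. Their values add up to $\max_i\lambda_i\ge M(k+1)$, so one of them has $\alpha_J\ge k+1$. By the claim, $T(\alpha(\lambda))$ has at least $p_i$ elements of label $i$ for some $i$ in the support of $\lambda$.

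Let $f_i(\lambda)$ be the $p_i$-th largest score of label $i$, or $1$ if $p_i=0$. The functions $f_i$ are continuous, and $\max_{i\in J}f_i>0$ on the face spanned by $J$. By compactness, there is an $\eta>0$ such that each face $J$ is covered by the closed sets $\{f_i\ge\eta\}$, $i\in J$. The Knaster--Kuratowski--Mazurkiewicz lemma~\cite{KKM29} states that closed sets with this covering property have a common point. At that point, $T(\alpha)$ has at least $p_i$ elements of every label. Discard the surplus.

\emph{Running time.} Round each real number that is not a multiple of $4^{-M}$ to the midpoint of the two adjacent multiples. This rounding preserves signs, and it commutes with minima, negation, and shifts by multiples of $4^{-M}$. Rounding $\alpha$ thus changes neither the active sets nor $T(\alpha)$. So \textsf{Select} need only try the nested vectors whose entries are multiples of $4^{-M}/2$ in $[0,M^2(k+1)]$. For fixed $M$ there are $O(k^M)$ of them.
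\end{proof}

\begin{theorem}\label{thm:one}
\textnormal{\textsf{WFDM1}} is a $\frac{1-\varepsilon}{5}$-approximation algorithm for sliding-window FDM.
\end{theorem}
\begin{proof}
Let $I=[\tau,\sigma]$ contain the window start $t$. Since $t\le\sigma\le\kappa_I$, all the sets $S_{I,J}$ and $N_{I,\Theta}$ lie in the window. Any returned set is fair and $r$-separated. We show that some $q$ succeeds if the window contains a $5r$-separated fair set $O$.

Split $O$ into the elements $O^-$ that arrived by time $\kappa_I$ and the later elements $O^+$. Let $q$ count the types in $O^+$. Then $p$ counts the groups in $O^-$.

If $|N_{I,\Theta}|<k$, every element of $O^+$ with type in $\Theta$ is at distance less than $2r$ from an element of this net, and no two share one. Thus $|N_{I,\Theta}|\ge q(\Theta)$ in all cases, and the first call succeeds.

Fix $J$, and let $b$ be the number of $o\in O^+$ with $d(o,S_{I,J})<r$. Since $T^+$ has the same type counts as $O^+$, exactly $b$ of its elements have this property. By ($*$), $|S'_J|\ge|S_{I,J}|-b$. It remains to prove $|S_{I,J}|\ge p(J)+b$.

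This is clear if $|S_{I,J}|=k$. Otherwise, map the $p(J)$ elements of $O^-$ with group in $J$ into $S_{I,J}$ by the map $\pi$ of Lemma~\ref{lm:reserve}. Map the $b$ elements of $O^+$ to their nearest elements of $S_{I,J}$. Two elements with the same image would be at distance less than $4r$ if both are in $O^-$, less than $2r$ if both are in $O^+$, and less than $4r+r$ otherwise. So the combined map is injective, and the second call succeeds.
\end{proof}

\noindent\textbf{Complexity Analysis:}
The bounds follow from the number of intervals.
\begin{theorem}\label{thm:onec}
\textnormal{\textsf{WFDM1}} stores $O(2^{m+M}\frac{k^2\log\Delta}{\varepsilon})$ elements, where $M=m2^{2^m-1}$. For fixed $m$, it takes $k^{O(1)}\frac{\log\Delta}{\varepsilon}$ time per element and $k^{O(M)}\frac{\log\Delta}{\varepsilon}$ time for post-processing.
\end{theorem}
\begin{proof}
Each of the at most $2^{m+1}k$ intervals holds $O(2^M)$ sets of at most $k$ elements. A sweep solves $O(4^mk)$ bipartite matching problems on at most $2k$ vertices, and these also yield the sets $A'$. Post-processing calls \textsf{Select} at most $2(k+1)^M$ times.
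\end{proof}

\noindent\textbf{Comparison with Prior Art:}
The ratio of \textsf{WFDM1} does not decay with $m$, unlike those of~\cite{WFM22,WFML23}. It equals the ratio that~\cite{BELVZ19} obtained without fairness constraints. The price is the dependence on $m$ in time and memory.

\subsection{Sliding-Window Algorithm for General $m$}

\textsf{WFDM2} uses old elements as \emph{landmarks} that describe where newer elements lie. For a fixed nonempty set $L$ of landmarks, the \emph{profile} of $x$ is the pair
\begin{align*}
\mathrm{Near}(x)&=\{a\in L:d(x,a)<3r\},\\
\mathrm{Far}(x)&=\{a\in L:d(x,a)\ge5r\}.
\end{align*}

\begin{lemma}\label{lm:cover}
One can deterministically keep $O(k^2|L|^2)$ elements of a stream so that, for every $t$, one of the following holds. (i) The kept elements that arrived at time $t$ or later form a rich set. (ii) For every $x$ that arrived at time $t$ or later, some kept $y$ that is no older than $x$ satisfies $\mathrm{Near}(y)\cap\mathrm{Far}(x)=\emptyset$.
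\end{lemma}
\begin{proof}
Say that $Z\subseteq L$ \emph{fits} $x$ if $\mathrm{Near}(x)\subseteq Z\subseteq L\setminus\mathrm{Far}(x)$. A tuple of $k-1$ subsets \emph{covers} $x$ if one of them fits $x$. For any point $z$, the set $\{a\in L:d(z,a)<4r\}$ fits every $x$ with $d(x,z)<r$. Hence a set of elements is rich if no tuple covers all of it.

We work in epochs. An epoch starts with $R=\emptyset$. Let $V$ be the set of tuples covering all of $R$, and call a profile \emph{typical} if at least half of $V$ covers it. By averaging, some tuple covers at least half of any given collection of typical profiles. There are at most $3^{|L|}$ profiles, so $2|L|$ tuples cover all the typical ones. We choose such tuples and \emph{watch} their members for the rest of the epoch. For each watched set, we keep the newest element that it has fitted while being watched.

An arriving element whose profile is not typical is added to $R$. This removes more than half of $V$. If $V$ is now empty, then $R$ is rich and the epoch ends. Otherwise we choose and watch $2|L|$ further tuples in the same way. Initially $|V|=2^{(k-1)|L|}$. So $|R|\le k|L|$, and an epoch watches at most $2k^2|L|^2$ sets.

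We retain the data of the current epoch and of the last completed one. If the latter began at time $t$ or later, (i) holds. Otherwise every $x$ in (ii) belongs to a retained epoch. Then either $x\in R$, and we take $y=x$, or a watched set fits $x$, and we take the element kept for that set.
\end{proof}

For a guess $\mu=7r$, \textsf{WFDM2} runs one net per group and starts a new one whenever the current net reaches size $k$. It retains the current net and the last completed net of each group. We call their elements \emph{anchors}; there are at most $2mk$ of them.

When a new anchor $a^*$ has been added, let $L(a^*)$ be a copy of the set of all anchors at that moment. For every $a\in L(a^*)$, the algorithm starts a structure $D(a^*,a)$ of Lemma~\ref{lm:cover} with landmarks $L(a^*)$. This structure receives the later elements of group $c(a)$ at distance less than $2r$ from $a$. It is deleted when $a^*$ ceases to be an anchor. Post-processing searches all fair sets of stored window elements.

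\vspace{1mm}
\noindent\textbf{Approximation Ratio and Complexity Analysis:}
An optimal element may be almost $4r$ away from its replacement. The landmarks prevent both members of a pair from losing that much.

\begin{theorem}\label{thm:two}
For every $m$, \textnormal{\textsf{WFDM2}} is a $\frac{1-\varepsilon}{7}$-approximation algorithm for sliding-window FDM. It stores $O(\frac{m^4k^6\log\Delta}{\varepsilon})$ elements. Updates and post-processing take polynomial working space and, for each guess, time exponential in a polynomial of $k$.
\end{theorem}
\begin{proof}
For each guess there are at most $(2mk)^2$ structures, each with $O(k^2(mk)^2)$ elements. Tuples, profiles, and fair sets can be enumerated in polynomial space, and $V$ need not be stored.

Let $O$ be a $7r$-separated fair subset of the window $[t,n]$. Call a group rich if its stored window elements form a rich set. Let $o\in O$ belong to a group that is not rich. The last completed net of this group, if there is one, began before $t$. So $o$ was offered to a retained net, and some anchor $a(o)$ of its group is at distance less than $2r$ from $o$.

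If $a(o)$ lies in the window, put $y(o)=a(o)$. Otherwise let $a^*$ be the newest anchor that arrived before $t$. This choice does not depend on $o$, and $L(a^*)$ contains every current anchor that arrived before $t$. The structure $D(a^*,a(o))$ received $o$. Let $y(o)$ be the window element given by Lemma~\ref{lm:cover}(ii). In both cases $y(o)$ has the group of $o$, and $d(y(o),a(o))<2r$.

Take two such elements $o\ne o'$. If $a(o)$ or $a(o')$ lies in the window, then $d(y(o),y(o'))>7r-2r-4r=r$. Otherwise $a(o')\in L(a^*)$ and $d(o,a(o'))>5r$. Then $a(o')\in\mathrm{Far}(o)$, so $d(y(o),a(o'))\ge3r$, and again $d(y(o),y(o'))>r$. Finally, fill the quotas of the rich groups one element at a time, each at distance at least $r$ from all elements chosen so far.
\end{proof}

\noindent\textbf{Comparison with Prior Art:}
Keeping only the newest element near each anchor, as in~\cite{CSS16}, allows both members of a pair to move by almost $4r$, which leads to the ratio $\frac19$. Unlike the algorithms of~\cite{WFML23}, \textsf{WFDM2} does not run in polynomial time. It shows what polynomial memory can retain.

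\section{Lower Bounds}
\label{sec:lb}

In this section an algorithm \emph{beats} $\beta$ if, on every stream whose final window has a fair subset, its final output is a fair subset of diversity greater than $\beta\cdot\OPT$ with probability at least $\frac12$. Each proof gives a distribution over streams. By averaging over the random bits, it suffices to bound the success probability of a deterministic algorithm that stores at most $s$ elements.

\subsection{Lower Bound for Any $m\ge2$}

\begin{theorem}\label{thm:five}
For all $m\ge2$, all positive quotas, and all $w>k$, an algorithm that beats $\frac15$ stores at least $\frac14\lfloor\sqrt{w-k}\rfloor$ elements, even if $\Delta=5$.
\end{theorem}
\begin{proof}
Let $b=\lfloor\sqrt{w-k}\rfloor$. The stream starts with $b$ blocks of $b$ elements of group $1$. Choose a block $j$ and an element $h$ in it uniformly at random. Next come $k-2$ \emph{isolated} elements, which meet all quotas except for one place in group $1$ and one in group $2$. Then elements of group $2$ arrive until the window starts at the first element of block $j$.

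Give $h$ height $0$, the other elements of blocks $1,\dots,j$ height $2$, the later blocks height $4$, and the final elements height $5$. For elements of different heights, the distance is the difference of the heights. Elements of equal height are at distance $2$, or at distance $1$ if their height is $5$. Isolated elements are at distance $5$ from everything. This is a metric. The isolated elements, $h$, and one final element show that $\OPT=5$. A fair subset of the window that avoids block $j$ contains elements of heights $4$ and $5$, so it has diversity $1$.

Consider the reference run on $b$ blocks in which all distances are $2$. It does not depend on $j$ or $h$. It stores $h$ at the end of block $j$ with probability at most $s/b$. If it does not, the real run coincides with it through the last block. The reference run stores an element of block $j$ after the last block with probability at most $s/b$. So the success probability is at most $2s/b$.
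\end{proof}

\subsection{Lower Bound for Polynomial Memory}

\begin{theorem}\label{thm:six}
For infinitely many $m$, with all $k_i=1$, $\Delta=6$, and every sufficiently large $w$, an algorithm that beats $\frac16$ stores $m^{\Omega(\log m/\log\log m)}$ elements.
\end{theorem}

We construct superpolynomially many sets $Q_g$ of groups, each with a well-separated solution of its own. The solution for $Q_g$ cannot be assembled from the elements of the other solutions. We then hide part of one solution in a random block, as in Theorem~\ref{thm:five}.

\vspace{1mm}
\noindent\textbf{The Groups:}
Let $K$ be a large integer. Choose primes $p_0\in[K^4,2K^4]$ and $p\in[p_0^3,2p_0^3]$, and let $q=p^K$. Let $\mathcal G$ be the set of polynomials of degree less than $K$ over $\mathbb F_q$, so $|\mathcal G|=p^{K^2}$. Put $H=\lceil\log_2|\mathcal G|\rceil$. For large $K$ we have $2KH\le p_0$.

In the plane $\mathbb F_{p_0}^2$, assign $2K$ slopes to each \emph{level} $\ell\in\{0,\dots,H-1\}$, using no slope twice. Let $B$ be the incidence graph between all points and the lines with these slopes. It has no cycle shorter than $6$, and it has at most as many lines as points. It has at most $p_0^3$ edges, which we identify with distinct elements of $\mathbb F_p$.

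For an edge $e$ and $v\in\mathbb F_q$, define
\[
\nu(e)=(e^a)_{0\le a\le2K+2},\qquad \gamma(e,v)=(e^av,\,e^av^2)_{0\le a\le4}.
\]
For $g\in\mathcal G$, every coordinate of $\gamma(e,g(e))$ is a polynomial in $e$ of degree at most $2K+2$. So there is a matrix $\Lambda_g$ over $\mathbb F_q$ with $\Lambda_g\nu(e)=\gamma(e,g(e))$ for all $e$.

The groups are the triples $(b,\beta,z)$, where $b$ is a vertex of $B$, $\beta\in\mathbb F_p^{2K+3}$, and $z\in\mathbb F_q^{10}$. A group is \emph{left} if $b$ is a point. It is \emph{right} if $b$ is a line, and it then has the level of that line. The number of groups satisfies $p^{10K}\le m\le p^{13K}$. Thus $\log m=\Theta(K\log K)$, and
\begin{equation}\label{eq:size}
|\mathcal G|\ge m^{K/13}=m^{\Omega(\log m/\log\log m)}.
\end{equation}

We define a bipartite graph $\Gamma$ on the groups. For each edge $e$ from a point $b$ to a line $b'$ and each $v\in\mathbb F_q$, join $(b,\beta,z)$ to $(b',\beta+\nu(e),z+\gamma(e,v))$. This edge lies \emph{over} $e$ and has \emph{value} $v$. Let $Q_g$ be the set of groups with $z=\Lambda_g\beta$. If one end of the edge is in $Q_g$, then the other end is in $Q_g$ exactly when $v=g(e)$.

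An \emph{excursion} from $Q_g$ is a walk in $\Gamma$ of at least two steps between distinct members of $Q_g$, with all inner vertices outside $Q_g$.

\begin{lemma}\label{lm:exc}
An excursion of at most five steps has exactly five steps, all over the same edge of $B$.
\end{lemma}
\begin{proof}
Take a shortest counterexample. It never immediately reverses a step, since deleting the two steps would leave a shorter excursion. Its projection to $B$ spans a tree and uses each edge at most four times. Successive uses of a tree edge have opposite directions.

Let $v_1,v_2,\dots$ be the values of the steps over an edge $e$. If their number is odd, append $g(e)$ to this list. Both ends of the walk satisfy $z=\Lambda_g\beta$, so
\[
\sum_e\pm\big(\gamma(e,v_1)-\gamma(e,v_2)+\cdots\big)=0 .
\]
At most five edges $e$ occur, and their vectors $(1,e,\dots,e^4)$ are linearly independent. Hence, for each $e$, the alternating sums of the $v_i$ and of the $v_i^2$ both vanish. For a list of length two this gives $v_1=v_2$. For a list of length four it gives $\{v_1,v_3\}=\{v_2,v_4\}$, as $p$ is odd. So an edge used once has value $g(e)$, and an edge used more than once has two successive uses of equal value.

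If no edge is repeated, the walk stays in $Q_g$, a contradiction. Otherwise some repeated edge has all its uses consecutive. Indeed, if two successive uses of $e$ are not consecutive, the projection contains $e,e',e',e$. A fifth step then lies at the end of $e$ away from $e'$, so $e'$ is used exactly twice. Two consecutive steps over the same edge with the same value reverse each other, again a contradiction.
\end{proof}

\noindent\textbf{The Stream:}
We first define a weighted graph $G$. Its \emph{left nodes} are the triples $(x,g,i)$, where $g\in\mathcal G$, $x\in Q_g$ is a left group, and $i\in\{0,\dots,2^H-1\}$ is a \emph{block}. Its \emph{right nodes} are the triples $(y,g,D)$, where $y\in Q_g$ is a right group of some level $\ell$, and $D$ is a dyadic interval of $2^\ell$ blocks. The first coordinate of a node is its group, and we call the second its \emph{tag}.

A \emph{unit edge}, of length $1$, joins $(x,g,i)$ and $(y,g',D)$ if
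\[
xy\in\Gamma,\qquad y\notin Q_g,\qquad x\notin Q_{g'},\qquad i\in D .
\]
In particular, a unit edge at a node with tag $g$ leads to a group outside $Q_g$. A \emph{jump}, of length $2$, joins any two left nodes of the same group, and any two right nodes with the same group and the same interval. Let $\rho$ be the shortest-path distance in $G$, truncated at $6$. Paths between nodes on the same side have even length, and the other paths have odd length.

Choose a block $j$ and a tag $g^*$ uniformly and independently, and write $Q=Q_{g^*}$. The blocks after $j$ can be partitioned into a family $\mathcal D$ of dyadic intervals of distinct lengths. The stream begins with all left nodes, block by block, followed by all right nodes whose interval is in $\mathcal D$. These nodes appear in an order that does not depend on $g^*$.

Call the nodes $(x,g^*,j)$ \emph{hidden}, and call the other nodes of blocks $0,\dots,j$ \emph{early}. Let $O$ consist of the hidden nodes and the streamed right nodes with tag $g^*$. The stream continues with one isolated element of every group that $O$ misses. It ends with further isolated elements of a group outside $Q$, until the window starts at the first element of block $j$. This is possible for every $w\ge(2^H+1)|\mathcal G|m+m$.

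Isolated elements are at distance $6$ from everything. Between nodes we use $d=\rho$, with one exception. For a hidden node $h$ and a node $z$ arriving after block $j$,
\[
d(h,z)=\min\Big\{6,\ \min_{a\text{ early}}\big(\rho(h,a)+\rho(a,z)\big)\Big\}.
\]
This glues two metric spaces along the early nodes and truncates the result, so $d$ is a metric.

\begin{lemma}\label{lm:yes}
The final window has $\OPT=6$.
\end{lemma}
\begin{proof}
The nodes of $O$ belong to distinct groups of $Q$, and isolated elements complete $O$ to a fair set. It remains to show that $O$ is $6$-separated.

Suppose that two nodes of $O$ on the same side are joined in $G$ by a path of length at most $4$. If the path has a jump, it has exactly two unit edges. One of them is at an end of the path, so its groups form a two-step excursion from $Q$. If the path has no jump, its second and second-to-last groups lie outside $Q$. Then the path or one of its halves gives an excursion. Both cases contradict Lemma~\ref{lm:exc}.

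Now let $h$ be hidden, let $o\in O$ be a right node with interval $D$, and suppose that $\rho(h,a)+\rho(a,o)\le5$ for an early node $a$. The block of $a$ is not in $D$, so $a$ has no unit edge to a node with interval $D$. By parity, $\rho(h,a)=2$ and $\rho(a,o)=3$. Also, a shortest path from $a$ to $o$ ends with a unit edge $a'o$. The block of $a'$ is in $D$, and its group is outside $Q$.

If $a$ reaches $a'$ by a jump, then the group of $a$ is outside $Q$. So $h$ reaches $a$ by two unit edges, and we obtain a three-step excursion, which is impossible.

Otherwise $a$ reaches $a'$ through a right node $z$ of $G$. The interval of $z$ meets $D$ but differs from it, so $z$ and $o$ have different levels. There are no excursions of two or three steps, so the group of $z$, and then that of $a$, must lie outside $Q$. Again $h$ reaches $a$ by two unit edges. We obtain a five-step excursion whose last two steps lie over different edges of $B$, contradicting Lemma~\ref{lm:exc}.
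\end{proof}

\begin{lemma}\label{lm:no}
A fair subset of the final window has diversity $1$ if it contains no node of block $j$ and no node with tag $g^*$.
\end{lemma}
\begin{proof}
Let $N$ be the number of left groups in $Q$. There are at most $N$ right groups in $Q$. For each left group $x\in Q$, the set contains a node $(x,g_x,i)$ with $g_x\ne g^*$ and $i>j$. Let $D\in\mathcal D$ contain $i$, and let $2^\ell$ be its length. In $\Gamma$, the group $x$ has $2K$ neighbors $y\in Q$ of level $\ell$. For each of them, the set contains a node $(y,g_y,D)$ with $g_y\ne g^*$.

This gives $2KN$ pairs $(x,y)$. If $xy$ lies over $e$, the two chosen nodes are joined by a unit edge unless $g_x(e)=g^*(e)$ or $g_y(e)=g^*(e)$. The pairs containing a given group lie over distinct edges, and distinct polynomials of $\mathcal G$ agree in at most $K-1$ places. So at most $2(K-1)N$ pairs lack a unit edge, and some two chosen nodes are at distance $1$.
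\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:six}]
Consider the reference run on the streamed nodes with the distances $\rho$. It does not depend on $g^*$, and until the end of the last block it does not depend on $j$. Each of the following events therefore has probability at most $s/|\mathcal G|$ in the reference run:
\begin{enumerate}[leftmargin=*]
\item a node with tag $g^*$ is stored after block $j$;
\item a node of block $j$ is stored after the last block;
\item a node with tag $g^*$ is stored after all the nodes have arrived.
\end{enumerate}
If the first event does not occur, no hidden node is ever compared with a node arriving after block $j$. The real run then agrees with the reference run until the isolated elements begin. If none of the three events occurs, Lemmas~\ref{lm:yes} and~\ref{lm:no} show that the algorithm cannot return diversity above $\OPT/6$. Hence $3s/|\mathcal G|\ge\frac12$, and~\eqref{eq:size} completes the proof.
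\end{proof}

\section{Conclusion}
\label{sec:end}

For every fixed number $m\ge2$ of groups, we showed that $\frac15$ is the optimal ratio for sliding-window FDM in general metrics, among algorithms that work with a number of stored elements independent of the window length. This ratio can be approached in polynomial time. When the memory must be polynomial in $m$ and $k$, the optimal ratio is strictly smaller and lies between $\frac17$ and $\frac16$.

Closing that gap remains open, as does reaching $\frac17$ in polynomial time. The constants of \textsf{WFDM1} are too large for practical use, and it would be useful to obtain its ratio with a singly exponential dependence on $m$. Finally, our lower bounds do not cover algorithms that can read coordinates, for which better ratios may be possible.

\end{document}
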